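# One Local Rule for the Equivalence Classes of Chain Graphs, Ancestral Graphs and Anterial Graphs

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Roverato (2005) gave a local rule that decides when two components of a chain graph can be merged without changing the model, and showed that repeated merging leads to the largest equivalent chain graph. We extend this theorem to anterial graphs, which include chain graphs and ancestral graphs and can represent chain graph models with latent and selection variables. In a maximal anterial graph, one local condition is necessary and sufficient for removing the arrowheads that one component directs at another. Any two nested equivalent graphs are linked by such removals. A stronger version of the rule constructs the largest equivalent graph with no flags. It also characterizes the joined graphs that represent equivalence classes of maximal ancestral graphs. As a further consequence, we obtain a transformational characterization of equivalence for maximal ancestral graphs with undirected edges, where single changes of edge marks are known to be insufficient.

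*Key words:* ancestral graph, anterial graph, chain graph, joined graph, Markov equivalence, meta-arrow

## 1. Introduction

Different graphs can encode the same conditional independencies. It is therefore useful to have a distinguished member of each Markov equivalence class, together with simple operations that move within the class.

For chain graphs (CGs) under the Lauritzen–Wermuth–Frydenberg (LWF) property, Frydenberg (1990) showed that each class has a largest member. Roverato (2005, Theorems 7–9) proved that nested equivalent CGs are linked by mergings of chain components, and that a local condition identifies the admissible mergings. The largest CGs are then those in which no merging is admissible. A variant of his condition, due also to Studený (2004), treats CGs with no flags and the essential graphs of directed acyclic graphs (DAGs). These operations were studied further by Studený *et al.* (2009).

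Latent and selection variables require larger families. For DAGs they lead to the maximal ancestral graphs (MAGs) of Richardson & Spirtes (2002). Tian (2005) and Zhang & Spirtes (2005) gave conditions under which one edge of a MAG can be changed. Extending Chickering (1995), Zhang & Spirtes proved that single mark changes link any two equivalent MAGs without undirected edges. They also showed that this fails when undirected edges are present. A class of MAGs is represented by its *joined graph* (Ali & Richardson, 2002), for which Ali *et al.* (2005) gave complete orientation rules and several necessary properties.

For CGs, latent and selection variables lead to the *anterial graphs* (AnGs) of Sadeghi (2016), which contain all the families above. The closest work at this level of generality is Meek & Sadeghi (2026). They showed that AnGs represent the models of all mixed graphs in which non-adjacent vertices can be separated, including some graphs with cycles. They characterized equivalence through inducing walks and through separation statements, and gave a canonical graph that keeps only the arrowheads induced by the model. We therefore claim no novelty for the existence of a canonical representative.

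In this paper we extend Roverato's local theory to all maximal AnGs, and hence to all of these models. To our knowledge, the following results are new.

1. A necessary and sufficient local rule for removing arrowheads, whose applications link any two nested equivalent graphs and which characterizes the largest graphs (theorems 1–3).
2. The corresponding results for AnGs with no flags (theorems 4–7), and necessary and sufficient conditions for a graph to be a joined graph (theorem 8).
3. A transformational characterization of equivalence for maximal AnGs and, without leaving that family, for arbitrary MAGs (theorem 9).

Section 2 fixes the terminology and section 3 introduces the invariant used in the proofs. Sections 4 and 5 treat general AnGs and AnGs with no flags, respectively. The longer proofs are in appendix B.

## 2. Preliminaries

### 2.1. Graph terminology

Graphs have a finite vertex set $V$, no loops, and at most one edge between two vertices. Each end of an edge carries a *tail* or an *arrowhead*, so an edge is a *line* $\alpha-\beta$, an *arrow* $\alpha\to\beta$ or an *arc* $\alpha\leftrightarrow\beta$. We write $\alpha\ast\!\!\to\beta$ for an edge with an arrowhead at $\beta$. The subgraph of $\mathcal G$ induced by $X\subseteq V$ is $\mathcal G_X$.

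The *parents* $\mathrm{pa}(X)$ and the *spouses* $\mathrm{sp}(X)$ are the vertices $\gamma$ with $\gamma\to\eta$ and $\gamma\leftrightarrow\eta$, respectively, for some $\eta\in X$. These sets may intersect $X$. We put
$$\partial X=\mathrm{pa}(X)\cup\mathrm{sp}(X),\qquad \mathrm{bd}(\alpha)=\partial\alpha\cup\{\gamma:\gamma-\alpha\}.$$

A path is *anterior* if each of its edges has a tail at the vertex from which it is traversed. We write $\alpha\preceq\beta$ if $\alpha=\beta$ or an anterior path leads from $\alpha$ to $\beta$. The set of vertices $\alpha$ with $\alpha\preceq\beta$ for some $\beta\in X$ is $\mathrm{ant}(X)$, and $X$ is *anterior* if $X=\mathrm{ant}(X)$.

A graph is an AnG if $\gamma\ast\!\!\to\eta$ implies $\eta\not\preceq\gamma$. Its *chain components*, or simply *components*, are the connected components formed by its lines. Its *districts* are those formed by its lines and arcs together. A CG is an AnG without arcs. A *flag* is a configuration $\gamma\ast\!\!\to\beta-\delta$ with $\gamma$ and $\delta$ non-adjacent, and an NF-AnG is an AnG with no flags. An AnG is *ancestral* if no endpoint of a line receives an arrowhead. Ancestral graphs are thus NF-AnGs.

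For graphs with a common skeleton, $\tilde{\mathcal G}$ is *larger* than $\mathcal G$, written $\mathcal G\subseteq\tilde{\mathcal G}$, if every arrowhead of $\tilde{\mathcal G}$ is present in $\mathcal G$. The smallest AnG larger than both $\mathcal G_1$ and $\mathcal G_2$ is denoted by $\mathcal G_1\vee\mathcal G_2$. Its existence is among the elementary properties R.1–R.4 of appendix A.

**Definition 1**
*Let $A$ and $B$ be components of an AnG with $\partial B\cap A\neq\emptyset$. The* meta-arrowhead *$A\Rightarrow B$ is the set of arrowheads at $B$ on the edges between $A$ and $B$. To* remove *it is to replace all these arrowheads by tails.*

By R.1 the edges concerned are either all arrows or all arcs. We call $A\Rightarrow B$ *directed* or *bidirected* accordingly. Removing a directed meta-arrowhead merges $A$ and $B$. Removing a bidirected one leaves arrows from $B$ to $A$.

### 2.2. Markov equivalence

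A *section* of a walk is a maximal subwalk consisting of lines, possibly a single vertex. It is a *collider* if it is preceded and followed by edges with arrowheads at it. A walk is *connecting* given $Z$ if all its collider sections meet $Z$ and none of its other sections does. For disjoint sets $X,Y,Z$, the set $Z$ *separates* $X$ and $Y$ if no walk between $X$ and $Y$ is connecting given $Z$.

This criterion gives the LWF property on CGs and $m$-separation on ancestral graphs (Lauritzen & Sadeghi, 2018). Two AnGs are *equivalent* if they have the same separation statements.

For an anterior set $S$, the *augmented graph* $\mathcal G^a_S$ is the undirected graph on $S$ in which two distinct vertices are joined if they are adjacent in $\mathcal G$, or if both belong to $\partial F$ for some district $F$ of $\mathcal G_S$. It depends only on $\mathcal G_S$, and it loses no edges when $S$ is enlarged. The moralization criterion of Frydenberg (1990) and the augmentation criterion of Richardson & Spirtes (2002) take the following form.

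**Proposition 1**
*$Z$ separates $X$ and $Y$ in an AnG $\mathcal G$ if and only if it does so in $\mathcal G^a_S$, where $S=\mathrm{ant}(X\cup Y\cup Z)$.*

An AnG is *maximal* if any two non-adjacent vertices are separated by some set. A MAG is a maximal ancestral graph. Equivalent maximal AnGs have the same skeleton, and an AnG that is equivalent to a maximal one and has the same skeleton is itself maximal. It is known that maximality does not restrict the models considered (Lauritzen & Sadeghi, 2018).

**Proposition 2**
*Every AnG can be turned into an equivalent maximal AnG by adding arcs. Every CG is maximal.*

For completeness, both propositions are proved in appendix B. We write $[\![\mathcal G]\!]$ for the class of maximal AnGs equivalent to $\mathcal G$.

## 3. An invariant preorder

The relation $\preceq$ varies within an equivalence class. We bound it by a relation defined from the separation statements alone. The construction is related to the parametrizing sets of Hu & Evans (2020) and to the inducing vertices of Meek & Sadeghi (2026).

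**Definition 2**
*A set $W$* ties *two distinct vertices $\gamma,\delta\in W$ if no set $Z$ with $W\setminus\{\gamma,\delta\}\subseteq Z\subseteq V\setminus\{\gamma,\delta\}$ separates them. We write $\beta\trianglelefteq\alpha$ if, for every $W$ containing $\alpha$, any two vertices of $W$ that are tied by $W\cup\{\beta\}$ are tied by $W$.*

Equivalent AnGs have the same relation $\trianglelefteq$.

**Lemma 1**
*Let $\mathcal G$ be an AnG.*

*(i) $W$ ties $\gamma,\delta\in W$ if and only if they are joined in $\mathcal G^a_{\mathrm{ant}(W)}$.*

*(ii) The relation $\trianglelefteq$ is a preorder that contains $\preceq$.*

*(iii) Suppose that $\mathcal G$ is maximal and $\beta\trianglelefteq\alpha$. If $F\subseteq\mathrm{ant}(\{\alpha,\beta\})$ is connected by the lines and arcs of $\mathcal G_F$, and $\alpha\in\partial F$, then $\alpha$ is adjacent to every other vertex of $\partial F$.*

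*Proof.* (i) If the vertices are joined, they remain joined for every larger anterior set, and proposition 1 shows that they are tied. Otherwise $\mathrm{ant}(W)\setminus\{\gamma,\delta\}$ separates them.

(ii) If $\beta\preceq\alpha$ and $\alpha\in W$, then $\mathrm{ant}(W\cup\{\beta\})=\mathrm{ant}(W)$. Hence $\beta\trianglelefteq\alpha$ by (i). For transitivity, let $\eta\trianglelefteq\beta\trianglelefteq\alpha$ and $\alpha\in W$. Two vertices of $W$ tied by $W\cup\{\eta\}$ are tied by the larger set $W\cup\{\beta,\eta\}$, hence by $W\cup\{\beta\}$, hence by $W$.

(iii) Let $\gamma\in\partial F\setminus\{\alpha\}$. The set $F$ lies in one district of the subgraph induced by $\mathrm{ant}(\{\alpha,\beta,\gamma\})$, so $\{\alpha,\beta,\gamma\}$ ties $\alpha$ and $\gamma$. As $\beta\trianglelefteq\alpha$, they are tied by $\{\alpha,\gamma\}$. Thus no set separates them, and they are adjacent by maximality. ∎

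## 4. Construction and characterization of the largest anterial graph

Our first theorem says that meta-arrowheads can always be removed one at a time.

**Theorem 1**
*Let $\mathcal G$ be a maximal AnG with preorder $\trianglelefteq$, and let $\tilde{\mathcal G}$ be an AnG with $\mathcal G\subseteq\tilde{\mathcal G}$. The following are equivalent:*

*(i) $\mathcal G$ and $\tilde{\mathcal G}$ are equivalent;*

*(ii) the relation $\preceq$ of $\tilde{\mathcal G}$ is contained in $\trianglelefteq$;*

*(iii) there is a sequence $\mathcal G=\mathcal G_0,\dots,\mathcal G_r=\tilde{\mathcal G}$ in $[\![\mathcal G]\!]$, with $r\ge0$, in which each graph arises from its predecessor by the removal of one meta-arrowhead.*

The proof is in appendix B.

Let $\mathcal G^{[\![\vee]\!]}$ be the graph with the skeleton of $\mathcal G$ in which the edge between $\alpha$ and $\beta$ has a tail at $\beta$ exactly when $\beta\trianglelefteq\alpha$.

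**Corollary 1**
*For a maximal AnG $\mathcal G$, the graph $\mathcal G^{[\![\vee]\!]}$ is the largest member of $[\![\mathcal G]\!]$, and $[\![\mathcal G]\!]$ is closed under $\vee$.*

*Proof.* By lemma 1(ii), $\mathcal G^{[\![\vee]\!]}$ is larger than every member of the class. By R.3 it is an AnG whose relation $\preceq$ is contained in $\trianglelefteq$. Every AnG lying between a member of the class and $\mathcal G^{[\![\vee]\!]}$ therefore satisfies theorem 1(ii). This covers $\mathcal G^{[\![\vee]\!]}$ itself and $\mathcal G_1\vee\mathcal G_2$ for any $\mathcal G_1,\mathcal G_2\in[\![\mathcal G]\!]$. ∎

To use theorem 1, we need to recognize the admissible removals without computing $\trianglelefteq$.

**Definition 3**
*Let $A\Rightarrow B$ be a meta-arrowhead of an AnG $\mathcal G$. Let $L$ be the union of $A$, $B$ and the components that contain a parent of $A$, and let $D$ be the district of $\mathcal G_L$ containing $B$. We call $A\Rightarrow B$* insubstantial *if*

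*(a) $\partial D\setminus\{\alpha\}\subseteq\mathrm{bd}(\alpha)$ for every $\alpha\in\partial B\cap A$;*

*(b) $\mathrm{pa}(B)\setminus A\subseteq\mathrm{pa}(A)$.*

*Otherwise it is* substantial.

In the directed case $L\subseteq\mathrm{ant}(B)$, so $B$ has no spouse in $L$ and $D=B$. In the bidirected case $A\cup B\subseteq D$. In both cases $D\setminus B\subseteq\mathrm{ant}(A)$.

The rule is local: it involves only the edges incident with $A$, $B$ and the parent components of $A$. In a CG, (a) says that $\mathrm{pa}(B)\cap A$ is complete and that $\mathrm{pa}(B)\setminus A\subseteq\mathrm{pa}(\alpha)$ for each $\alpha\in\mathrm{pa}(B)\cap A$, and (b) follows. This is Definition 5 of Roverato (2005), whose terminology we keep.

**Theorem 2**
*Let $\mathcal G'$ be obtained from an AnG $\mathcal G$ by removing $A\Rightarrow B$. If $A\Rightarrow B$ is insubstantial, then $\mathcal G'$ is an AnG equivalent to $\mathcal G$. If $\mathcal G$ is maximal, the converse also holds.*

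The proof is in appendix B.

As an illustration, consider the following three graphs on four vertices.

| Graph | Edges |
|---|---|
| $\mathcal G_0$ | $\gamma\leftrightarrow\delta\leftrightarrow\beta\leftrightarrow\alpha$ and $\delta\to\alpha$ |
| $\mathcal G_1$ | $\gamma\to\delta\leftrightarrow\beta\leftrightarrow\alpha$ and $\delta\to\alpha$ |
| $\mathcal G_2$ | $\gamma\to\delta\leftrightarrow\beta\leftrightarrow\alpha$ and $\delta-\alpha$ |

In the MAG $\mathcal G_0$, the meta-arrowhead $\{\delta\}\Rightarrow\{\gamma\}$ is insubstantial, and its removal gives $\mathcal G_1$. There $\{\delta\}\Rightarrow\{\alpha\}$ is insubstantial, and its removal gives $\mathcal G_2$, in which all meta-arrowheads are substantial.

The example also shows that $D$ cannot be replaced by $A\cup B$. For $\{\alpha\}\Rightarrow\{\beta\}$ in $\mathcal G_1$ we have $D=\{\alpha,\beta,\delta\}$, and the only obstruction is the parent $\gamma$ of $\delta$.

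**Theorem 3**
*A graph is the largest member of an equivalence class of maximal AnGs if and only if*

*(i) it is a maximal AnG;*

*(ii) all its meta-arrowheads are substantial.*

*Starting from a maximal AnG $\mathcal G$, the removal of insubstantial meta-arrowheads in any order ends at $\mathcal G^{[\![\vee]\!]}$.*

*Proof.* By theorem 2, removing an insubstantial meta-arrowhead gives a strictly larger member of the class, so the largest member has none. By corollary 1 and theorems 1 and 2, every other member has one. The procedure ends because the number of arrowheads decreases. ∎

A graph larger than a CG has no arcs. Theorems 1–3 therefore contain Theorems 7–9 of Roverato (2005).

## 5. Construction and characterization of the largest graph with no flags

For a maximal NF-AnG $\mathcal K$, let $\langle\mathcal K\rangle$ consist of the members of $[\![\mathcal K]\!]$ with no flags.

**Theorem 4**
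*The class $\langle\mathcal K\rangle$ is closed under $\vee$. In particular it has a largest member, $\mathcal K^{\langle\vee\rangle}$.*

*Proof.* Let $\mathcal K_1,\mathcal K_2\in\langle\mathcal K\rangle$ and $\mathcal J=\mathcal K_1\vee\mathcal K_2$. By corollary 1, $\mathcal J\in[\![\mathcal K]\!]$. Suppose that $\gamma\ast\!\!\to\beta-\delta$ in $\mathcal J$, and let $T$ be the component of $\mathcal J$ containing $\beta$. Then $\gamma\notin T$.

By R.3 there is a sequence $\beta=\beta_0,\dots,\beta_k=\delta$ in which each $\beta_{i+1}$ is joined to $\beta_i$ by an edge that has a tail at $\beta_{i+1}$ in $\mathcal K_1$ or in $\mathcal K_2$. In $\mathcal J$ we have $\delta\preceq\beta_i\preceq\beta$, so every $\beta_i$ lies in $T$.

Assume that $\gamma\ast\!\!\to\beta_i$ in $\mathcal J$, and hence in both $\mathcal K_1$ and $\mathcal K_2$. Choose $\mathcal K_j$ with the tail at $\beta_{i+1}$.

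- If $\beta_{i+1}-\beta_i$ in $\mathcal K_j$, then $\gamma$ is adjacent to $\beta_{i+1}$ because $\mathcal K_j$ has no flags.
- If $\beta_{i+1}\to\beta_i$ in $\mathcal K_j$, note that $\beta_i\trianglelefteq\beta_{i+1}$ by lemma 1(ii) applied to $\mathcal J$. Lemma 1(iii), applied to $\mathcal K_j$ with $F=\{\beta_i\}$, gives the same adjacency.

By R.1, $\gamma\ast\!\!\to\beta_{i+1}$ in $\mathcal J$. By induction $\gamma$ is adjacent to $\delta$. ∎

**Definition 4**
*A meta-arrowhead $A\Rightarrow B$ of an NF-AnG is* strongly insubstantial *if it is insubstantial and, in the directed case, also satisfies $\partial A\subseteq\partial B$. Otherwise it is* weakly substantial.

**Theorem 5**
*Removing $A\Rightarrow B$ from a maximal NF-AnG $\mathcal K$ gives a member of $\langle\mathcal K\rangle$ if and only if $A\Rightarrow B$ is strongly insubstantial.*

*Proof.* By theorem 2 we may assume that $A\Rightarrow B$ is insubstantial. By R.4 it remains to decide whether $\partial\eta$ is constant on each component after the removal. The only change is that $\partial\eta$ becomes $\partial B\setminus A$ for $\eta\in B$.

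In the bidirected case the components are unchanged, so no flag arises. In the directed case $A\cup B$ becomes a component, and the requirement is $\partial A=\partial B\setminus A$. Condition (a) gives $\partial B\setminus A\subseteq\partial A$, and $\partial A$ is disjoint from $A$. The requirement is therefore $\partial A\subseteq\partial B$. ∎

**Theorem 6**
*Let $\mathcal G\subseteq\tilde{\mathcal G}$ be equivalent maximal AnGs. If both are NF-AnGs, the sequence in theorem 1(iii) can be chosen to consist of NF-AnGs. If both are MAGs, it can be chosen to consist of MAGs.*

The proof is in appendix B.

**Theorem 7**
*A graph equals $\mathcal K^{\langle\vee\rangle}$ for some maximal NF-AnG $\mathcal K$ if and only if it is a maximal NF-AnG whose meta-arrowheads are all weakly substantial. Starting from $\mathcal K$, the removal of strongly insubstantial meta-arrowheads in any order ends at $\mathcal K^{\langle\vee\rangle}$.*

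*Proof.* By theorem 5, such removals stay within $\langle\mathcal K\rangle$, and none is possible in its largest member. By theorems 4–6, one is possible in every other member. ∎

We now apply this to MAGs. The *joined graph* $\mathcal M^{[\vee]}$ of a MAG $\mathcal M$ has the skeleton of $\mathcal M$ and exactly those arrowheads that occur in all MAGs equivalent to $\mathcal M$.

A numbering of an undirected graph is *perfect* if the earlier neighbours of each vertex form a complete set. Such a numbering exists exactly when the graph is decomposable, and it can then start at any vertex (Cowell *et al.*, 1999).

Call a component $T$ *initial* if $\partial T=\emptyset$. Let $\mathcal T$ be a collection of decomposable components of $\mathcal K$ that includes all the non-initial components. A *perfect version of $\mathcal K$ on $\mathcal T$* is obtained by choosing a perfect numbering of each $T\in\mathcal T$ and directing its lines from earlier to later vertices. The next lemma adapts constructions of Ali *et al.* (2005, Theorem 4.2) and Zhang & Spirtes (2005, Proposition 2).

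**Lemma 2**
*Let $\mathcal K$ be a maximal NF-AnG.*

*(i) Every perfect version of $\mathcal K$ is a MAG equivalent to $\mathcal K$.*

*(ii) Let $\mathcal M\subseteq\mathcal K$ be an equivalent MAG. No non-initial component of $\mathcal K$ contains a line of $\mathcal M$. Let $\mathcal T$ be any collection of components of $\mathcal K$ that contain no line of $\mathcal M$, including all the non-initial ones. Then its members are decomposable, and $\mathcal M\subseteq\mathcal M^\circ$ for some perfect version $\mathcal M^\circ$ of $\mathcal K$ on $\mathcal T$.*

The proof is in appendix B.

**Theorem 8**
*For every MAG $\mathcal M$ we have $\mathcal M^{[\vee]}=\mathcal M^{\langle\vee\rangle}$. A graph is the joined graph of some MAG if and only if*

*(i) it is a maximal NF-AnG whose non-initial components are decomposable;*

*(ii) all its meta-arrowheads are weakly substantial.*

*The MAG can be chosen without lines if and only if the initial components are also decomposable.*

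*Proof.* Put $\mathcal K=\mathcal M^{\langle\vee\rangle}$. MAGs have no flags, so every arrowhead of $\mathcal K$ occurs in every MAG equivalent to $\mathcal M$. By lemma 2(ii), the non-initial components of $\mathcal K$ are decomposable. A tail of $\mathcal K$ at a vertex $\alpha$ is kept by some perfect version: if the component of $\alpha$ is to be directed, start its numbering at $\alpha$. Lemma 2(i) now gives $\mathcal M^{[\vee]}=\mathcal K$. Together with theorem 7, this proves that (i) and (ii) are necessary.

Conversely, a graph satisfying (i) has a perfect version $\mathcal M$, which is an equivalent MAG. By (ii) and theorem 7, the graph equals $\mathcal M^{\langle\vee\rangle}=\mathcal M^{[\vee]}$. The last assertion follows from lemma 2, with $\mathcal T$ the collection of all components. ∎

For graphs without arcs, theorems 4–8 give the results of Roverato (2005) and Studený (2004) on CGs with no flags and on essential graphs. In the example of section 4, the joined graph of $\mathcal G_0$ is $\mathcal G_1$.

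The rule also links equivalent graphs that are not nested.

**Theorem 9**
*Let $\mathfrak F$ be the family of maximal AnGs, of maximal NF-AnGs, or of MAGs. Two members of $\mathfrak F$ are equivalent if and only if they are linked by a sequence in $\mathfrak F$ such that, of any two consecutive graphs, one arises from the other by the removal of an insubstantial meta-arrowhead.*

Finally, with a suitable order of examination, no arrowhead has to be tested twice.

**Theorem 10**
*For a maximal AnG $\mathcal G$ with $n$ vertices and $m\geq1$ edges, $\mathcal G^{[\![\vee]\!]}$ can be constructed with at most $2m$ tests of the rule, in time $O(m(n+m))$. If $\mathcal G$ has no flags, the same holds for $\mathcal G^{\langle\vee\rangle}$, and hence for the joined graph of a MAG.*

Both proofs are in appendix B.

## 6. Discussion

Definitions 3 and 4 place the merging of chain components and the change of a mark in a MAG under one rule. By theorem 9, a quantity attached to maximal AnGs or to MAGs is constant on equivalence classes as soon as it is unchanged by one insubstantial removal.

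The results have three limitations. Maximality, which is automatic for CGs, appears in the characterizations as a separate, non-local condition. Joined graphs record the arrowheads common to a class of MAGs, but do not distinguish the common tails. Finally, the alternative Markov property of Andersson *et al.* (2001) is covered only for CGs with no flags, where it agrees with the LWF property. For general CGs its equivalence classes need not have a largest member.

## Appendix A: Some properties of anterial graphs

**R.1** In an AnG, the edge between $\alpha$ and $\beta$ has a tail at $\alpha$ if and only if $\alpha\preceq\beta$. Two vertices lie in one component if and only if each is anterior to the other. Hence $\preceq$ partially orders the components, all edges within a component are lines, and all edges between two given components have the same type and direction.

**R.2** If $\mathcal G\subseteq\tilde{\mathcal G}$ are AnGs, then $\alpha\preceq\beta$ in $\mathcal G$ implies $\alpha\preceq\beta$ in $\tilde{\mathcal G}$. A meta-arrowhead $A\Rightarrow B$ of $\mathcal G$ is entirely absent from $\tilde{\mathcal G}$ if $B\subseteq\mathrm{ant}_{\tilde{\mathcal G}}(A)$, and entirely present otherwise.

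**R.3** Given a skeleton and a preorder $\pi$, put a tail at $\alpha$ on the edge between $\alpha$ and $\beta$ exactly when $\alpha\,\pi\,\beta$. The result is an AnG whose relation $\preceq$ is contained in $\pi$. If $\pi$ is the transitive closure of the union of the anterior relations of two AnGs $\mathcal G_1,\mathcal G_2$ with this skeleton, the result is $\mathcal G_1\vee\mathcal G_2$.

**R.4** An AnG has no flags if and only if $\partial\alpha$ is constant on each component. In that case the vertices of a component have the same parents and the same spouses.

The first assertion of R.1 restates the definition of an AnG. It implies that an anterior path between mutually anterior vertices consists of lines, which gives the rest. R.2 follows from R.1 because tails are preserved.

In R.3, transitivity shows that anterior paths respect $\pi$, so the graph is an AnG. For the stated choice of $\pi$ it is larger than $\mathcal G_1$ and $\mathcal G_2$. Any AnG larger than both has an anterior relation containing $\pi$, and so is larger still by R.1.

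For R.4, suppose that $\gamma\ast\!\!\to\beta-\delta$. By R.1, $\gamma$ is adjacent to $\delta$ if and only if $\gamma\in\partial\delta$, and the two edges at $\gamma$ then have the same type.

## Appendix B: Proofs

*Proof of proposition 1.* Consider a connecting walk between $X$ and $Y$. Its collider sections and end sections lie in $S$. Any other section has an arrow leaving it. If we follow the walk in that direction, we traverse only lines and forward arrows until we reach a collider section or an end section. Hence the whole walk lies in $S$.

List the occurrences of vertices in non-collider sections. They include both endpoints and avoid $Z$. Two successive entries are either consecutive on the walk or separated by a run of collider sections. Consecutive collider sections are joined by arcs, so such a run lies in one district $F$ of $\mathcal G_S$, and both entries belong to $\partial F$. Successive entries are therefore equal or joined in $\mathcal G^a_S$, and $Z$ does not separate $X$ and $Y$ there.

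Conversely, take a path in $\mathcal G^a_S$ from $X$ to $Y$ that avoids $Z$. Replace each of its edges that is not in the skeleton of $\mathcal G$ by a walk through the lines and arcs of the corresponding district. All the inserted sections are colliders. We obtain a walk in $\mathcal G_S$ from $X$ to $Y$ whose non-collider sections avoid $Z$. Among all such walks, choose one with the fewest collider sections that miss $Z$.

Suppose that $\sigma$ is such a section, and let $\eta$ be a vertex of $\sigma$. Let $\rho$ be a shortest anterior path, possibly trivial, from $\eta$ to $X\cup Y\cup Z$. Only its last vertex $\zeta$ belongs to that set.

- If $\zeta\in Y$, replace the part of the walk after $\eta$ by $\rho$. The new sections are non-colliders that avoid $Z$. The case $\zeta\in X$ is symmetric.
- If $\zeta\in Z$, insert $\rho$ followed by its reverse at $\eta$. If $\rho$ consists of lines, $\sigma$ now meets $Z$. Otherwise the new section containing $\zeta$ is a collider. The other new sections, including the two that contain the parts of $\sigma$, are non-colliders that avoid $Z$.

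Each case contradicts the choice of the walk, which is therefore connecting. ∎

*Proof of proposition 2.* Let $\gamma$ and $\delta$ be non-adjacent vertices that no set separates. By proposition 1, $\gamma\ast\!\!\to\eta$ and $\delta\ast\!\!\to\eta'$ for vertices $\eta,\eta'$ in one district $F$ of the subgraph induced by $\mathrm{ant}(\{\gamma,\delta\})$. As $\eta\not\preceq\gamma$, we have $\eta\preceq\delta$, and likewise $\eta'\preceq\gamma$.

Now $\gamma\preceq\delta$ would give $\eta'\preceq\delta$, which is impossible, and $\delta\preceq\gamma$ is excluded symmetrically. Since $\gamma\to\eta$ would give $\gamma\preceq\delta$, we have $\gamma\leftrightarrow\eta$, and likewise $\delta\leftrightarrow\eta'$. This cannot occur in a CG.

Adding $\gamma\leftrightarrow\delta$ gives an AnG with the same anterior sets. Since $\gamma,\delta\in F\cap\partial F$, no augmented graph changes, and the new graph is equivalent to the old one. Repeat until the graph is maximal. ∎

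*Proof of theorem 2, sufficiency.* Unqualified notation refers to $\mathcal G$, and $\partial'$ refers to $\mathcal G'$. Note that $\partial'X\subseteq\partial X$ for every $X$. Put $A_0=\partial B\cap A$. We begin with two facts:

$$\partial D\subseteq A_0\cup\partial A;\tag{1}$$

$$\gamma\in\mathrm{sp}(D)\setminus D\ \text{ implies }\ \gamma\leftrightarrow\alpha\text{ for all }\alpha\in A_0.\tag{2}$$

For (1), a vertex of $\partial D\setminus A$ lies in $\partial A$ by (a). If $\gamma\in A$ and $\gamma\ast\!\!\to\eta\in D$, then $\eta\notin\mathrm{ant}(A)$, so $\eta\in B$ and $\gamma\in A_0$. For (2), we have $\gamma\notin L$ because $D$ is a district of $\mathcal G_L$. Thus $\gamma\notin A\cup\mathrm{pa}(A)$, and (a) leaves only $\gamma\leftrightarrow\alpha$.

**Step 1: $\mathcal G'$ is an AnG.** By (b), the union of $B$ with an anterior set containing $A$ is anterior. The new tails of $\mathcal G'$ are at $B$, on edges to $A$. Hence, for $W\subseteq V$ and $S=\mathrm{ant}(W)$,

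$$\mathrm{ant}_{\mathcal G'}(W)=\begin{cases}S&\text{if }A\cap S=\emptyset,\\ S\cup B&\text{if }A\subseteq S.\end{cases}\tag{3}$$

Suppose that $\gamma\ast\!\!\to\eta$ in $\mathcal G'$ and $\eta\in\mathrm{ant}_{\mathcal G'}(\gamma)$. Since $\eta\notin\mathrm{ant}(\gamma)$, (3) gives $\eta\in B$ and $A\subseteq\mathrm{ant}(\gamma)$. The arrowhead has not been removed, so $\gamma\notin A$, and (1) gives $\gamma\in\partial A$. This contradicts $A\subseteq\mathrm{ant}(\gamma)$.

**Step 2: the augmented graphs agree on every anterior set $R\supseteq A\cup B$.** Let $\mathcal H$ be the undirected graph on $R$ in which two vertices are joined if they are adjacent in $\mathcal G$, or if both belong to $\partial F_1$ for some district $F_1$ of $\mathcal G_{R\setminus B}$. We claim that

$$\mathcal G^a_R=\mathcal H=(\mathcal G')^a_R.\tag{4}$$

The graphs $\mathcal G$ and $\mathcal G'$ have the same marks at all vertices outside $B$. So $\mathcal H$ is a subgraph of both augmented graphs, and it contains every edge contributed by a district of $\mathcal G_R$ or $\mathcal G'_R$ that does not contain $B$. Let $E$ and $E'$ be the districts containing $B$ in $\mathcal G_R$ and $\mathcal G'_R$. It remains to show that $\partial E\cap R$ and $\partial'E'\cap R$ are complete in $\mathcal H$.

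Let $F$ be the district of $\mathcal G_{R\setminus B}$ containing $A$. Then $\partial F\cap R$ is complete in $\mathcal H$, and $\partial A\subseteq\partial F$. A line or arc of $\mathcal G_R$ that leaves $F$ ends in $B$. One that leaves $D$ is an arc, and it ends in $F$ by (2). The altered edges lie within $A\cup B$. Consequently $E,E'\subseteq D\cup F$. There are two cases.

- *$D$ has a spouse in $R\setminus D$.* By (2), this spouse lies in $F$ and $A_0\subseteq\partial F$. By (1), $\partial(D\cup F)=\partial F$. Hence both $\partial E$ and $\partial'E'$ are contained in $\partial F$.
- *$D$ has no spouse in $R\setminus D$.* Then $E=D$. The set $\partial D\cap R$ is complete in $\mathcal H$, because its vertices outside $A_0$ lie in $\partial F$ by (1), and each vertex of $A_0$ is adjacent to all the others by (a). If $A\Rightarrow B$ is bidirected, then $E'\subseteq E$, so $\partial'E'\subseteq\partial D$. If it is directed, then $D=B$ and $\partial'B=\partial B\setminus A\subseteq\partial F$ by (1), so $\partial'E'\subseteq\partial F$.

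This proves (4).

**Step 3: equivalence.** Let $X,Y,Z$ be disjoint and put $S=\mathrm{ant}(X\cup Y\cup Z)$. We apply proposition 1 together with (3). If $A\cap S=\emptyset$, then $\mathcal G_S=\mathcal G'_S$ and there is nothing to prove. If $A\cup B\subseteq S$, use (4) with $R=S$.

In the remaining case, $A\subseteq S$ and $B\cap S=\emptyset$. Put $R=S\cup B$. Separation in $\mathcal G'$ is decided in $\mathcal H$. Separation in $\mathcal G$ is decided in $\mathcal G^a_S$, which equals $\mathcal H_S$ by the definition of $\mathcal H$.

Since $S$ is anterior, every edge of $\mathcal G$ between $S$ and $B$ has an arrowhead at $B$. Let $\gamma\in S$ be joined in $\mathcal H$ to $\beta\in B$. If they are adjacent in $\mathcal G$, then $\gamma\in\partial B\subseteq\partial E$. Otherwise $\gamma,\beta\in\partial F_1$ for a district $F_1$ of $\mathcal G_S$. Then $\beta$ is joined to $F_1$ by an arc, so $F_1\subseteq E$ and again $\gamma\in\partial E$.

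The neighbours of $B$ in $S$ therefore form a complete set in $\mathcal H$. Every passage through $B$ can thus be deleted from a path of $\mathcal H$ between $X$ and $Y$. Hence $Z$ separates $X$ and $Y$ in $\mathcal H$ if and only if it does so in $\mathcal H_S$. ∎

For necessity we prove a stronger statement.

**Lemma 3**
*Let $A\Rightarrow B$ be a meta-arrowhead of a maximal AnG $\mathcal G$, with $\beta\trianglelefteq\alpha$ for all $\alpha\in A$ and $\beta\in B$. If its removal gives an AnG $\mathcal G'$, then it is insubstantial.*

*Proof.* Let $\alpha\in\partial B\cap A$ and $\beta\in B$. We have $D\subseteq\mathrm{ant}(\{\alpha,\beta\})$ and $\alpha\in\partial D$. By lemma 1(iii), $\alpha$ is adjacent to every $\gamma\in\partial D\setminus\{\alpha\}$. Note also that $D\subseteq\mathrm{ant}_{\mathcal G'}(\alpha)$.

To prove (a), we must exclude $\alpha\to\gamma$ in $\mathcal G$. In that case $\gamma\notin A$, so an edge $\gamma\ast\!\!\to\eta$ with $\eta\in D$ keeps its arrowhead in $\mathcal G'$. But $\eta\preceq\alpha\preceq\gamma$ in $\mathcal G'$, a contradiction.

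To prove (b), let $\gamma\in\mathrm{pa}(B)\setminus A$. Then $\gamma$ is adjacent to $\alpha$, and $\gamma\preceq\alpha$ in $\mathcal G'$. By R.1 their edge has a tail at $\gamma$ in $\mathcal G'$. It has this tail in $\mathcal G$ too, because $\gamma\notin B$. As $\gamma\notin A$, the edge is $\gamma\to\alpha$. ∎

*Proof of theorem 2, necessity.* Suppose that $\mathcal G'$ is an AnG equivalent to $\mathcal G$. For $\alpha\in A$ and $\beta\in B$ we have $\beta\preceq\alpha$ in $\mathcal G'$, and so $\beta\trianglelefteq\alpha$ by lemma 1(ii). Lemma 3 applies. ∎

The following selection follows the strategy of Chickering (1995). Let $\Delta$ be a non-empty set of meta-arrowheads. Call $A\Rightarrow B\in\Delta$ *first* in $\Delta$ if $B$ is $\preceq$-minimal among the components at which members of $\Delta$ point, and $A$ is $\preceq$-maximal among the components $A_1$ with $A_1\Rightarrow B\in\Delta$.

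**Lemma 4**
*Let $\mathcal G\subseteq\tilde{\mathcal G}$ be AnGs that satisfy theorem 1(ii), with $\mathcal G$ maximal. Let $\Delta$ be a set of meta-arrowheads of $\mathcal G$ that includes all those absent from $\tilde{\mathcal G}$. Suppose that $A\Rightarrow B$ is first in $\Delta$ and absent from $\tilde{\mathcal G}$. Then:*

*(i) $A\Rightarrow B$ is insubstantial;*

*(ii) if both graphs are NF-AnGs, it is strongly insubstantial;*

*(iii) if both graphs are MAGs, its removal gives a MAG.*

*Proof.* Let $\mathcal G'$ result from the removal, so that $\mathcal G'\subseteq\tilde{\mathcal G}$.

(i) By R.2 and the hypothesis, $\beta\trianglelefteq\alpha$ for $\alpha\in A$ and $\beta\in B$. By lemma 3 it suffices to show that $\mathcal G'$ is an AnG.

Suppose that $\mathcal G'$ contains $\gamma\ast\!\!\to\eta$ and an anterior path from $\eta$ to $\gamma$. Let $A_1$ and $B_1$ be the components of $\gamma$ and $\eta$ in $\mathcal G$. The path must use a new tail. Its parts before the first and after the last such edge show that $B_1\preceq B$ and $A\preceq A_1$ in $\mathcal G$. The path is also anterior in $\tilde{\mathcal G}$, so $A_1\Rightarrow B_1$ is absent from $\tilde{\mathcal G}$ and belongs to $\Delta$. Since $A\Rightarrow B$ is first, $B_1=B$ and then $A_1=A$. But that meta-arrowhead has been removed, a contradiction.

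(ii) and (iii). By (i) and theorem 2, $\mathcal G'$ is a maximal AnG. In the bidirected case both claims are immediate, since the removal creates no line.

In the directed case $A$ strictly precedes $B$, so no member of $\Delta$ points at $A$. All arrowheads at $A$ are therefore present in $\tilde{\mathcal G}$, where $A\cup B$ lies within one component. If $\tilde{\mathcal G}$ has no flags, R.4 gives $\partial A\subseteq\partial_{\tilde{\mathcal G}}B\subseteq\partial B$, which is (ii).

If $\tilde{\mathcal G}$ is a MAG, this component receives no arrowheads, so $\partial A=\emptyset$. Then $\partial B\setminus A=\emptyset$ by (1). The new component $A\cup B$ of $\mathcal G'$ receives no arrowheads, which gives (iii). ∎

*Proof of theorem 1.* Lemma 1(ii), applied to $\tilde{\mathcal G}$, shows that (i) implies (ii). Clearly (iii) implies (i).

Assume (ii) and $\mathcal G\ne\tilde{\mathcal G}$. Let $\Delta$ consist of the meta-arrowheads of $\mathcal G$ absent from $\tilde{\mathcal G}$, and remove one that is first in $\Delta$. By lemma 4(i) and theorem 2, the result $\mathcal G_1\subseteq\tilde{\mathcal G}$ is an AnG equivalent to $\mathcal G$. It is therefore maximal and has the same relation $\trianglelefteq$. Induction on the number of arrowheads gives (iii). ∎

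*Proof of theorem 6.* Use the sequence just constructed. At each step, lemma 4(ii) and theorem 5 preserve the absence of flags, and lemma 4(iii) preserves the property of being a MAG. ∎

*Proof of lemma 2.* (i) Let $T\in\mathcal T$ have at least two vertices. Let $\beta$ be the last vertex in its perfect numbering and put $A=T\setminus\{\beta\}$. The neighbours of $\beta$ in $T$ form a complete set, so $A$ is connected. Form $\mathcal K^-$ by directing the lines between $A$ and $\beta$ towards $\beta$.

No tail has been added, so the old arrowheads still satisfy the definition of an AnG. The new ones do too, because an anterior path from $\beta$ to $A$ would have to stay within $T$, where $\beta$ now has no tails. Thus $\mathcal K^-$ is an AnG, and it has no flags by R.4.

In $\mathcal K^-$, the set $\partial\beta$ consists of a complete subset of $A$ together with $\partial_{\mathcal K}T$. Moreover $\mathrm{pa}(\beta)\setminus A=\mathrm{pa}(A)$. By R.4, $A\Rightarrow\{\beta\}$ is insubstantial. The sufficiency part of theorem 2 shows that $\mathcal K^-$ is equivalent to $\mathcal K$, and hence maximal.

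Repeating this step produces the perfect version. Its lines lie only in initial components of $\mathcal K$, so it is a MAG.

(ii) By R.4, every vertex of a non-initial component receives an arrowhead in $\mathcal K$, and hence in $\mathcal M$. Such a component therefore contains no line of $\mathcal M$.

For $T\in\mathcal T$, each vertex of $T$ is a component of $\mathcal M$, so the relation $\preceq$ of $\mathcal M$ is a partial order on $T$. Number $T$ according to a linear extension of this order. By R.1, if $\alpha$ is an earlier neighbour of $\beta$, then $\alpha\ast\!\!\to\beta$ in $\mathcal M$. Also $\beta\trianglelefteq\alpha$, by lemma 1(ii) applied to $\mathcal K$.

Lemma 1(iii), applied to $\mathcal M$ with $F=\{\beta\}$, now shows that the earlier neighbours of $\beta$ are pairwise adjacent. The numberings are thus perfect, and every arrowhead of the corresponding perfect version is present in $\mathcal M$. ∎

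*Proof of theorem 9.* Linked graphs are equivalent by theorem 2. For the first two families the converse follows from theorems 3 and 7, by passing through the largest member.

Let $\mathcal M_1$ and $\mathcal M_2$ be equivalent MAGs. Put $\mathcal K=\mathcal M_1^{\langle\vee\rangle}$ and let $\mathcal T$ consist of its non-initial components. By lemma 2 and theorems 6 and 2, each $\mathcal M_i$ is linked through MAGs to a perfect version of $\mathcal K$ on $\mathcal T$. On each $T\in\mathcal T$, the two versions induce DAGs with the same skeleton and no immoralities.

Chickering (1995) proved that two DAGs with the same skeleton and immoralities are connected, through DAGs with that skeleton and those immoralities, by reversals of arrows $\alpha\to\beta$ satisfying $\mathrm{pa}(\beta)=\mathrm{pa}(\alpha)\cup\{\alpha\}$. It therefore suffices to link two perfect versions $\mathcal P$ and $\mathcal P'$ that differ by one such reversal within some $T$.

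Let $\mathcal Q$ have $\alpha\leftrightarrow\beta$ in place of the reversed arrow. Every arrowhead of $\mathcal Q$ occurs in $\mathcal P$ or in $\mathcal P'$, and every anterior path of $\mathcal Q$ is anterior in both. Hence $\mathcal Q$ is an AnG. It is ancestral because its lines lie in initial components of $\mathcal K$.

By the condition on the reversal and R.4, $\alpha$ and $\beta$ have the same parents in $\mathcal Q$ and, apart from each other, the same spouses. None of these spouses is anterior to $\alpha$ or $\beta$. Thus $D=\{\alpha,\beta\}$ for both meta-arrowheads on this arc, and both are insubstantial. Their removals give $\mathcal P$ and $\mathcal P'$. By theorem 2, $\mathcal Q$ is equivalent to these graphs, and so it is a MAG. ∎

*Proof of theorem 10.* Let $\tilde{\mathcal G}$ be the target, either $\mathcal G^{[\![\vee]\!]}$ or $\mathcal G^{\langle\vee\rangle}$. The procedure keeps a current graph, initially $\mathcal G$, and a set of *retained* arrowheads, initially empty. In each round, let $\Delta$ consist of the meta-arrowheads of the current graph that contain no retained arrowhead. If $\Delta$ is empty, stop. Otherwise take a first member of $\Delta$ and test whether it is insubstantial, or strongly insubstantial for the second target. Remove it if it passes, and retain all its arrowheads if it fails.

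By theorems 2 and 5, the current graph stays in the relevant class, so $\tilde{\mathcal G}$ is larger than it. We claim that all retained arrowheads are present in $\tilde{\mathcal G}$. If this holds at the start of a round, then $\Delta$ includes every meta-arrowhead absent from $\tilde{\mathcal G}$. By lemma 4 and R.2, a first member that fails the test is present in $\tilde{\mathcal G}$. The claim follows by induction, and when $\Delta$ is empty the current graph equals $\tilde{\mathcal G}$.

Each round removes or newly retains an arrowhead, so there are at most $2m$ tests. The components, a topological order of them, a first member of $\Delta$, and the sets $D$, $\partial D$, $\partial A$, $\partial B$, $\mathrm{pa}(A)$ and $\mathrm{pa}(B)$ can all be found in time $O(n+m)$. Condition (a) is checked within the same bound by counting, for each $\alpha\in\partial B\cap A$, the vertices of $\mathrm{bd}(\alpha)$ that lie in $\partial D$. The total time is $O(m(n+m))$. ∎
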